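\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ms}[1]{\|#1\|_{\mathrm{ms}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Lateral Error Attenuation Without a Floor for Heterogeneous
Vehicle Platoons under Low-Rank Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Followers in a vehicle platoon can learn lateral disturbances from the
vehicles ahead, but existing attenuation bounds have a floor set by the
differences between the vehicles' perturbations. This paper shows that
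the size of these differences is not a fundamental limit. We consider
feedback-linearized arc-length error dynamics in which a vehicle can act
on its own measured perturbation only after a fixed distance. Suppose the
perturbations of $N$ vehicles are bounded by $B$ and are unknown linear
combinations of $d\le N$ unknown road signals. On long roads, the optimal
worst-case mean square of the uncancelled perturbation is exactly
$dB^2/N$, whereas no linear learning law does better than $B^2$. A
randomized adaptive learn-from-predecessor strategy approaches the optimum
with $d$ signals per link, the fewest with which a linear relay can remove
the floor. The strategy is robustly $\mathcal L_2$ lateral string stable.
With more signals per link, it satisfies a bound for every platoon and
road length in terms of the distance of the perturbations from rank $d$.
This bound extends to state-dependent perturbations under a small-gain
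condition. For heterogeneous bicycle models with a common speed profile,
exponentially stable internal dynamics, and small but fixed parameter
mismatch, the mean-square lateral error of long platoons on long roads can
therefore be made arbitrarily small.
\end{abstract}

\section{Introduction}
\IEEEPARstart{V}{ehicles} in an automated platoon drive over the same road
one after another. String stability asks that their errors not grow from
front to back \cite{swaroop}. In lateral control one can ask for more.
Whatever pushed the leader off the desired path at some location will be
met again by every follower, so vehicle-to-vehicle (V2V) messages should
make the followers more accurate than the leader.

The difficulty is that one road acts differently on different vehicles.
Consider a banked curve exposed to a steady crosswind. A loaded truck and
a passenger car meet the same bank and the same wind, but respond to them
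in different proportions. Neither vehicle knows its own mass, tire
stiffness, or side area exactly, and neither has a map of the bank or the
wind. The correction that suited the truck is then wrong for the car.

Li, Darbha, and Zhou \cite{source} quantified this effect for their
learn-from-predecessor (LFP) strategy. Under a common perturbation, LFP
reduces the error geometrically along the platoon. In general, their bound
levels off at a floor proportional to the largest difference between
consecutive vehicles' perturbations. In their simulations, the advantage
over desired-path tracking (DT) without learning disappears when the
parameter uncertainty is large. This leaves open whether the floor belongs
to heterogeneous platoons or to the learning law.

This paper shows that it belongs to the learning law. Every linear law has
such a floor. A nonlinear law can learn the road from the vehicles ahead
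while learning its own vehicle from the road behind. Its performance is
governed by the number of independent ways in which the road acts on the
fleet, however large the differences between vehicles may be.

\subsection{Related Work and Motivation}
The arc-length formulation of lateral string stability and the LFP idea
were introduced in \cite{li2026lateral} for identical vehicles at constant
speed. The closest work is \cite{source}, from which we take the error
model and the notion of robust lateral string stability. Its bounds treat
the perturbations as given inputs, although parameter mismatch makes them
depend on the vehicle's own motion. Kumar, Li, and Darbha \cite{kumar}
remove load-induced offsets on arcs by adapting one coefficient of the
curvature feedforward. There the signal that multiplies the unknown
coefficient is known. Here the coefficients and the signals are both
unknown.

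LFP is a form of iterative learning control in which each trial is run by
a different plant. Robust iterative learning bounds the limiting error by
the size of the trial-to-trial variation \cite{meng}. The variation can be
rejected if it follows a known recursion in the trial index \cite{yin},
or reduced by an adaptive inner loop that makes the plants behave alike
\cite{pereida}. We allow the vehicles to appear in any order and keep the
local feedback of \cite{source} unchanged.

Our problem is also related to online matrix prediction
\cite{hazan,moridomi}, with vehicles as rows and locations as columns.
Those algorithms use one learner that sees every earlier outcome and
maintains a matrix indexed by all rows and columns. In the platoons
considered here, information moves only downstream, through a link of
fixed dimension.

Three established tools enter the design. The local update is the
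least-mean-squares (LMS) rule of adaptive noise cancelling \cite{widrow},
and Lemma~\ref{lem:lms} adapts its worst-case analysis
\cite{hassibi,cesa} to a delay. The message is a random linear sketch, as
in randomized low-rank approximation \cite{clarkson,halko}; sketches were
used for online learning in \cite{luo}. Telescoping a log-determinant is
standard in online regression \cite{azoury}. The step we have not found in
earlier work is Lemma~\ref{lem:det}. It shows that the telescoping survives
sketching, even when each vehicle's perturbation depends on the sketch it
received.

\subsection{Proposed Framework and Contributions}
Performance is measured by the mean square, over vehicles and locations,
of the perturbation left uncancelled. This quantity bounds the mean-square
lateral error. The main contributions are the following.
\begin{enumerate}
\item An adaptive LFP (ALFP) strategy is proposed. It needs no model of
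the perturbations and no excitation condition. For every vehicle, and
whatever message it receives, the uncancelled perturbation exceeds that of
DT in $\mathcal L_2$ by at most a factor that can be chosen close to one
(Theorem~\ref{thm:stability}).

\item For $N$ perturbations of rank at most $d\le N$ and magnitude at most
$B$, the optimal worst-case performance on long roads is exactly $dB^2/N$.
ALFP approaches it with $d$ channels per link. Linear strategies cannot
improve on $B^2$, and linear relays with fewer than $d$ channels have a
floor independent of $N$ (Theorems~\ref{thm:lower} and~\ref{thm:exact}).

\item With $O(d)$ channels, ALFP satisfies a bound for all platoon and road
lengths in terms of the distance from rank $d$. On bounded rank-$d$
perturbations it is optimal up to a squared logarithm
(Theorem~\ref{thm:uniform}). If bounded perturbations are a Lipschitz
function of finitely many bounded vehicle parameters plus a remainder, the
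optimal floor is exactly the mean square allowed for the remainder
(Corollary~\ref{cor:floor}).

\item The bound extends to state-dependent perturbations under a
small-gain condition (Theorem~\ref{thm:feedback}). It then covers the
uncertain bicycle model of \cite{source} with a common speed profile,
exponentially stable internal dynamics, and sufficiently small parameter
mismatch (Corollary~\ref{cor:bicycle}).
\end{enumerate}
The results are analytical. Constants are not optimized, and no
simulations are reported.

\subsection{Organization of the Paper}
Section~\ref{sec:model} recalls the error dynamics and defines the rank of
the perturbations. Section~\ref{sec:control} specifies the available
information and the ALFP strategy, whose string stability is proved in
Section~\ref{sec:stability}. Section~\ref{sec:attenuation} gives the lower
and upper bounds on attenuation. Section~\ref{sec:uncertain} treats
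uncertain vehicle dynamics, and Section~\ref{sec:conclusion} concludes.

\section{Arc-Length Error Dynamics for Heterogeneous Vehicle Platoons}
\label{sec:model}

\subsection{Perturbed error dynamics}
Let $l\in[0,L]$ be the arc length of the desired path, and let $e_i(l)$ be
the lateral error of vehicle $i\in\{1,\ldots,N\}$ from that path. After
feedback linearization and proportional--derivative feedback, the V2V
model of \cite{source} is
\begin{equation}
\label{eq:model}
e_i''+k_2e_i'+k_1e_i=r_i,\qquad r_i:=v_i+w_i,
\end{equation}
with $k_1,k_2>0$. Here $w_i$ is the local perturbation and $v_i$ is the
learned input. We call $r_i$ the \emph{residual}. DT corresponds to
$v_i\equiv0$.

Throughout, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ and
$\langle\cdot,\cdot\rangle$ are the norm and inner product of
$\mathcal L_2[0,L]$. Logarithms are natural. With $x_{e,i}=(e_i,e_i')$,
stability of \eqref{eq:model} gives constants $\gamma,\gamma_\infty,c_0$,
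depending only on $k_1,k_2$, such that
\begin{equation}
\label{eq:error}
\|e_i\|\le\gamma\|r_i\|+c_0|x_{e,i}(0)|,\qquad
\sup_{l\le L}|e_i(l)|\le\gamma_\infty\|r_i\|+c_0|x_{e,i}(0)|.
\end{equation}
For a possibly random family of signals $u=(u_1,\ldots,u_N)$, define the
mean-square norm by
\begin{equation}
\ms{u}^2:=\frac1{NL}\,\E\sum_{i=1}^N\|u_i\|^2 .
\end{equation}

\subsection{Rank of the perturbations}
The family $w$ has \emph{rank at most $d$} if
\begin{equation}
\label{eq:rank}
w_i(l)=\theta_i^T\phi(l),\qquad \theta_i\in\R^d,\quad\phi(l)\in\R^d .
\end{equation}
The entries of $\phi$ are road signals, such as bank and crosswind, and
$\theta_i$ holds the sensitivities of vehicle $i$. The controllers know
neither. The common perturbation of \cite{source} is the case $d=1$ with
all $\theta_i$ equal. Given $B>0$, let $\mathcal R_d$ be the set of
deterministic families of rank at most $d$ with $|w_i(l)|\le B$.

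For a general family, the distance from rank $d$ is $\sigma_d(u)$, where
\begin{equation}
\label{eq:sigma}
\sigma_d(u)^2:=\inf_{\dim\mathcal U\le d}\ \frac1{NL}\,
\E\sum_{i=1}^N\dist(u_i,\mathcal U)^2
\end{equation}
and $\mathcal U$ ranges over deterministic subspaces of
$\mathcal L_2[0,L]$. Minkowski's inequality gives
$\sigma_d(u)\le\sigma_d(\tilde u)+\ms{u-\tilde u}$.

\section{Platoon Control Formulation}
\label{sec:control}

\subsection{Admissible strategies}
The LFP update of \cite{source} uses $e_i$, $e_i'$, and $e_i''$. From these
signals, vehicle $i$ can compute $r_i$ and $w_i$. If it could act on them
instantly, it would set $v_i=-w_i$ and communication would be pointless.
We therefore fix a \emph{reaction distance} $\tau>0$, assume $L\ge\tau$,
and write
\begin{equation}
n:=\min\{N,\,L/\tau\}.
\end{equation}

\begin{definition}[Admissible strategy]
\label{def:admissible}
A strategy is admissible if $v_i(l)$ is a measurable function of a random
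seed, of $w_1,\ldots,w_{i-1}$ on $[0,l]$, and of $w_i$ on $[0,l-\tau]$.
It is \emph{linear} if this function is affine for each value of the seed.
It \emph{uses a linear relay with $m$ channels} if the predecessors enter
only through the signal $\Gamma_i(w_1,\ldots,w_{i-1})^T$, where the
$m\times(i-1)$ matrix $\Gamma_i$ depends only on the seed.
\end{definition}

The seed is drawn independently of the road and the vehicles. A strategy
with a linear relay may process the received signal nonlinearly. With the
explicit gains of \cite{source}, LFP is
$v_i=(1-\alpha)v_{i-1}-\alpha w_{i-1}$, which is admissible and linear. So
are its variants with several predecessors, causal spatial filters, or
index-dependent gains.

\subsection{Adaptive learn-from-predecessor strategy}
ALFP has three design parameters: a level $B>0$, a number of channels $m$,
and an adaptation gain $\eta\in(0,1/10]$. Let $z_i$ be $w_i$ saturated to
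$[-B,B]$. Before the trip, each vehicle independently draws one vector
$g_i$ uniformly from the unit ball of $\R^m$. It receives a message
$M_i(l)\in\R^m$ from its predecessor and passes on
\begin{equation}
\label{eq:message}
M_{i+1}(l)=M_i(l)+g_iz_i(l),\qquad M_1\equiv0 .
\end{equation}
When $|w_i|\le B$ for all $i$, this is a linear relay with $m$ channels.
Define
\begin{equation}
\label{eq:radius}
R_i(l)^2:=8B^2\,i\log(3+l/\tau),\qquad
\lambda_i(l):=\tau R_i(l)^2/\eta,
\end{equation}
and let $\psi_i(l)$ be the projection of $M_i(l)$ onto the centered ball of
radius $R_i(l)$. The learned input is zero for $l\le\tau$, and afterwards
\begin{equation}
\label{eq:alfp}
v_i(l)=-\frac{\psi_i(l)^T}{\lambda_i(l)}
\int_0^{l-\tau}\psi_i(t)\,r_i(t)\,dt .
\end{equation}

Thus each vehicle correlates its past residual with the channels and uses
the correlations as feedforward gains. It needs its own index, but not
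$N$, $L$, or the other vehicles' vectors $g_j$. Equation \eqref{eq:alfp}
determines $v_i$ successively on intervals of length $\tau$, so ALFP is
well defined and admissible.

The perturbation of a vehicle may depend on the message it receives. We
exclude only dependence on random vectors that have not yet been used.

\begin{assumption}
\label{ass:causal}
There is a filtration $(\mathcal F_i)_{i\ge0}$ such that
$w_i\in\mathcal L_2[0,L]$ is $\mathcal F_{i-1}$-measurable, while $g_i$ is
$\mathcal F_i$-measurable and independent of $\mathcal F_{i-1}$.
\end{assumption}

This holds for deterministic perturbations, and whenever $w_i$ is
determined by the road, the vehicle, and $v_i$.

\section{Robust Lateral String Stability}
\label{sec:stability}
We first compare each vehicle with the best constant feedforward gain that
it could have chosen in hindsight. For a scalar signal $z$, a vector signal
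$M$, and $\Lambda>0$, let
\begin{equation}
\label{eq:J}
J_\Lambda(z,M):=\min_x\big\{\|z-x^TM\|^2+\Lambda|x|^2\big\}
=\|z\|^2-c^T(\Lambda I+G)^{-1}c,
\end{equation}
where $G=\int_0^LMM^Tdl$ is the Gram matrix of $M$ and
$c=\int_0^LMz\,dl$. The minimizer is $x=(\Lambda I+G)^{-1}c$. Also let
$Q_i:=\|M_i-\psi_i\|^2$ be the energy removed by the projection.

\begin{lem}[Single-vehicle bound]
\label{lem:lms}
For any $w_i,M_i\in\mathcal L_2[0,L]$ and any $x\in\R^m$, the input
\eqref{eq:alfp} gives
\begin{equation}
\label{eq:lms}
(1-2\eta)\|r_i\|^2\le\|w_i-x^T\psi_i\|^2+\lambda_i(L)|x|^2 .
\end{equation}
Consequently, for every $\Lambda\ge\lambda_i(L)+Q_i/\eta$,
\begin{equation}
\label{eq:row}
\sqrt{1-2\eta}\,\|r_i\|\le\|w_i-z_i\|+\sqrt{(1+\eta)J_\Lambda(z_i,M_i)} .
\end{equation}
\end{lem}

\begin{proof}
Drop the index $i$, and let $y(l)=\int_0^l\psi r\,dt$, with $y(l)=0$ for
$l<0$. By \eqref{eq:alfp},
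\[
-\langle r,v\rangle
=\int_0^L\frac{y'(l)^Ty(l)}{\lambda(l)}\,dl
-\int_0^L\frac{r(l)\,\psi(l)^T\big(y(l)-y(l-\tau)\big)}{\lambda(l)}\,dl .
\]
Since $\lambda$ is increasing, integration by parts shows that the first
integral is at least $|y(L)|^2/(2\lambda(L))$. For $t\le l$ we have
$|\psi(l)^T\psi(t)|/\lambda(l)\le\eta/\tau$. By Young's convolution
inequality, the second integral is therefore at most $\eta\|r\|^2$ in
absolute value. Hence
\begin{align*}
\|r\|^2
&=\langle r,w-x^T\psi\rangle+x^Ty(L)+\langle r,v\rangle\\
&\le\tfrac12\|r\|^2+\tfrac12\|w-x^T\psi\|^2
+x^Ty(L)-\frac{|y(L)|^2}{2\lambda(L)}+\eta\|r\|^2 .
\end{align*}
The two terms containing $y(L)$ sum to at most $\lambda(L)|x|^2/2$, which
proves \eqref{eq:lms}.

Now let $x$ attain $J_\Lambda(z,M)$. Then
\[
\|z-x^T\psi\|^2+\lambda(L)|x|^2
\le(1+\eta)\|z-x^TM\|^2+\big[(1+1/\eta)Q+\lambda(L)\big]|x|^2
\le(1+\eta)J_\Lambda(z,M).
\]
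Combining this with \eqref{eq:lms} and the triangle inequality in
$\mathcal L_2\times\R^m$ gives \eqref{eq:row}.
\end{proof}

In \cite[Definition~1]{source}, a platoon is robustly $\mathcal L_2$
lateral string stable if, over $[0,\infty)$, $\max_i\|e_i\|$ is bounded by
a sum of class-$\mathcal K_\infty$ functions of $\max_i|x_{e,i}(0)|$ and
$\max_i\|w_i\|$ that do not depend on $N$.

\begin{thm}[Robust lateral string stability under ALFP]
\label{thm:stability}
For every vehicle, every square-integrable perturbation, and every received
message,
\begin{equation}
\label{eq:noharm}
\|r_i\|^2\le\frac{\|w_i\|^2}{1-2\eta}.
\end{equation}
In particular, ALFP is robustly $\mathcal L_2$ lateral string stable for
every outcome of $g_1,g_2,\ldots$.
\end{thm}

\begin{proof}
Take $x=0$ in \eqref{eq:lms}, substitute into \eqref{eq:error}, and let
$L\to\infty$.
\end{proof}

\begin{rem}
DT has $r_i=w_i$, so \eqref{eq:noharm} limits the harm that learning can
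do, even if the message is corrupted. By \eqref{eq:error}, it also gives a
peak-error bound independent of $N$. If $r_i$ is measured with additive
noise, the upper bounds in this paper apply to the measured residual, with
the noise added to $w_i$.
\end{rem}

To use \eqref{eq:row} for attenuation, we need to know that the projection
removes little energy. We use Pinelis's inequality
\cite[Theorem~3.5]{pinelis}. If a martingale $(Y_j)$ in a Euclidean space
starts at zero and has at most $k$ increments, each of norm at most $B$,
then $\Pr(\max_j|Y_j|\ge t)\le2\exp(-t^2/(2kB^2))$ for all $t\ge0$.

\begin{lem}[Projection loss]
\label{lem:projection}
Under Assumption~\ref{ass:causal}, $\E\max_{i\le N}Q_i\le6B^2\tau N$.
\end{lem}

\begin{proof}
We have $Q_1=0$. Group the other indices $i\le N$ by $2^{k-1}<i\le2^k$,
for $1\le k\le\lceil\log_2N\rceil$. Fix $k$ and $l$, and put $b^2=2^kB^2$
and $R^2=4b^2\log(3+l/\tau)$. Then $R_i(l)\ge R$ throughout the group. The
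sequence $M_i(l)$ is a martingale in $i$ with increments of norm at most
$B$. If $Y$ is the largest value of $|M_i(l)|$ in the group, then
\[
\E(Y-R)_+^2
\le\int_0^\infty4t\exp\!\Big(-\frac{R^2+t^2}{2b^2}\Big)dt
=\frac{4b^2}{(3+l/\tau)^2}.
\]
Since $|M_i-\psi_i|=(|M_i|-R_i)_+$, integration over $l$ bounds the
expected maximum of $Q_i$ in the group by $\frac432^kB^2\tau$. The sum of
$2^k$ over the groups is less than $4N$.
\end{proof}

\section{Error Attenuation Analysis}
\label{sec:attenuation}
We first establish what no strategy, and what no linear strategy, can do.
We then show that ALFP reaches the general limit on long roads, and derive
a bound that holds for all lengths and does not require exact low rank.

\subsection{Limitations of admissible strategies}
Let $H$ be the step response of \eqref{eq:model}, and let
$c_\tau:=\tau^{-1}\int_0^\tau H(t)^2dt>0$.

\begin{thm}[Lower bounds]
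\label{thm:lower}
Let $L/\tau$ be an integer, let $1\le d\le n$, and let the initial errors
be zero. The supremum of $\ms{r}^2$ is at least
\begin{enumerate}
\item[(a)] $dB^2/n$ over $\mathcal R_d$, for every admissible strategy;
\item[(b)] $\sigma^2$ over all families with $|w_i(l)|\le\sigma$, for every
admissible strategy;
\item[(c)] $\Delta^2$ over the rank-one families
$w_i=(\bar w+\Delta\zeta_i)\phi$ with $\zeta_i=\pm1$ and $|\phi(l)|\le1$,
for every linear strategy and any $\bar w,\Delta\ge0$;
\item[(d)] $(d-m)B^2/d^2$ over $\mathcal R_d$, for every strategy that uses
a linear relay with $m<d$ channels.
\end{enumerate}
The same bounds, multiplied by $c_\tau$, hold for $\ms{e}^2$.
\end{thm}

\begin{proof}
We draw $w$ at random from the class in question, independently of the
seed, and bound the expected cost. In each case $w_i$ has a constant value
$w_{ik}$ on each interval $I_k=[k\tau,(k+1)\tau)$. For $l\in I_k$,
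Definition~\ref{def:admissible} shows that
\[
r_i(l)-w_{ik}\qquad\text{and}\qquad e_i(l)-H(l-k\tau)w_{ik}
\]
are determined by the seed, the predecessor information, and the values
$w_{ik'}$ with $k'<k$. For a linear strategy and a fixed seed, the
dependence is affine. Suppose every such predictor of $w_{ik}$ has
mean-square error at least $P_{ik}$. Then $\E r_i(l)^2\ge P_{ik}$ and
$\E e_i(l)^2\ge H(l-k\tau)^2P_{ik}$. It remains to bound the average of
$P_{ik}$ over $(i,k)$.

(a) If $n=N$, let $w_{ik}=\pm B$ with independent fair signs for $i\le d$.
Otherwise do so for $k<d$. Set all other values to zero. The rank is at
most $d$, and $P_{ik}=B^2$ for a fraction $d/n$ of the pairs.

(b) Let every $w_{ik}=\pm\sigma$ with independent fair signs.

(c) Let $w_{ik}=(\bar w+\Delta\zeta_i)\phi_k$, where all $\zeta_i$ and
$\phi_k$ are independent fair signs. The variable $\zeta_i\phi_k$ has unit
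variance. It is orthogonal to the constants and to every $w_{jk'}$ with
$(j,k')\ne(i,k)$, and $\E[\zeta_i\phi_kw_{ik}]=\Delta$. By the
Cauchy--Schwarz inequality, we can take $P_{ik}=\Delta^2$.

(d) Let $w_{ik}=B\theta_i^T\phi_k$, where all $\theta_i$ and $\phi_k$ are
independent and uniform on the unit sphere of $\R^d$. Condition on the
seed, all $\theta_j$, and all $\phi_{k'}$ with $k'\ne k$. The signal that
vehicle $i$ receives on $I_k$ is then determined by $\Pi\phi_k$, where
$\Pi$ is an orthogonal projection of rank at most $m$ that depends only on
the seed and $\theta_1,\ldots,\theta_{i-1}$. By reflection symmetry,
$(I-\Pi)\phi_k$ has mean zero given $\Pi\phi_k$. Hence we can take
\[
P_{ik}=B^2\,\E\big(\theta_i^T(I-\Pi)\phi_k\big)^2
=\frac{B^2}{d^2}\,\E\tr(I-\Pi)\ge\frac{(d-m)B^2}{d^2}.\qedhere
\]
\end{proof}

Part (c) shows that the floor found in \cite{source} cannot be tuned away.
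Every linear strategy has a root-mean-square lateral error proportional to
the intervehicle difference, even with access to all predecessors. With
$\bar w=0$ and $\Delta=B$, no linear strategy has a better worst-case
residual on $\mathcal R_1$ than DT.

\subsection{Exact attenuation limit on long roads}

\begin{thm}[Optimal attenuation for rank-$d$ perturbations]
\label{thm:exact}
Fix $N\ge d\ge1$, and use ALFP with $m\ge d$ channels.
\begin{enumerate}
\item[(a)] Let $w$ be deterministic and satisfy \eqref{eq:rank} and
$|w_i|\le B$ on $[0,\infty)$. With probability one, every vehicle whose
$\theta_i$ is in the span of $\theta_1,\ldots,\theta_{i-1}$ satisfies
$\|e_i\|^2=O(\log L)$ as $L\to\infty$. This covers all but at most $d$
vehicles.
\item[(b)] The worst-case residual satisfies
\begin{equation}
\label{eq:longroad}
\limsup_{L\to\infty}\ \sup_{w\in\mathcal R_d}\ms{r}^2
\le\frac{1+\eta}{1-2\eta}\cdot\frac{dB^2}{N}.
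\end{equation}
\end{enumerate}
Consequently, the infimum of the left side of \eqref{eq:longroad} over all
admissible strategies is exactly $dB^2/N$. Over linear strategies it is
$B^2$.
\end{thm}

\begin{proof}
Here $z=w$. Write $W_i=(w_1,\ldots,w_{i-1})^T$ and
$\Gamma_i=[g_1\ \cdots\ g_{i-1}]$, so that $M_i=\Gamma_iW_i$. By
\eqref{eq:rank}, $W_i$ takes its values in the subspace
$\mathcal V_i=\{(\theta_j^Ty)_{j<i}:y\in\R^d\}$, whose dimension is at most
$d\le m$. Let $s_i$ be the least singular value of $\Gamma_i$ restricted to
$\mathcal V_i$, with $s_i=\infty$ if $\mathcal V_i=\{0\}$.

If $\Gamma_i$ had independent standard Gaussian entries, $s_i$ would be
positive almost surely, and its law would depend only on $m$ and
$\dim\mathcal V_i$. The actual density of $\Gamma_i$ is at most a constant,
depending on $N$ and $m$, times the Gaussian density. Therefore
\begin{equation}
\label{eq:smallball}
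\Pr(s_i<\delta)\to0\quad\text{as }\delta\to0,
\quad\text{uniformly in }\mathcal V_i .
\end{equation}
Suppose $s_i>0$. For every $\xi\in\R^{i-1}$ there is then an $x\in\R^m$
with $|x|\le|\xi|/s_i$ such that $\Gamma_i^Tx$ and $\xi$ have the same
projection onto $\mathcal V_i$. For this $x$,
\begin{equation}
\label{eq:reproduce}
x^TM_i=\xi^TW_i .
\end{equation}

(a) For such a vehicle, $w_i=\xi^TW_i$ for some $\xi$. Almost surely,
\eqref{eq:reproduce} gives $w_i=x^TM_i$ with $x$ independent of $L$, so
$J_\Lambda(w_i,M_i)\le\Lambda|x|^2$. By Lemma~\ref{lem:projection} and
monotone convergence, $Q_i$ is almost surely bounded as $L\to\infty$. Apply
\eqref{eq:row} with $\Lambda=\lambda_i(L)+Q_i/\eta=O(\log L)$, and then
\eqref{eq:error}. The span of the $\theta_j$ can grow at most $d$ times.

(b) Fix $\delta>0$, and let $\mathcal A$ be the event that $s_i\ge\delta$
and $Q_i\le1/\delta$ for all $i$. By \eqref{eq:smallball},
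Lemma~\ref{lem:projection}, and Markov's inequality,
$\Pr(\mathcal A)\to1$ as $\delta\to0$, uniformly in $L$ and $w$. Put
\[
\Lambda=\delta^{-2}\big(\lambda_N(L)+1/(\eta\delta)\big),\qquad
J_i=J_\Lambda(w_i,W_i).
\]
On $\mathcal A$, \eqref{eq:reproduce} gives
$J_{\delta^2\Lambda}(w_i,M_i)\le J_i$. Hence \eqref{eq:row} gives
$(1-2\eta)\|r_i\|^2\le(1+\eta)J_i$.

Let $G$ be the Gram matrix of $W_{N+1}$. By \eqref{eq:J}, the successive
Schur complements of $\Lambda I+G$ are $\Lambda+J_i$. Since $G$ has rank at
most $d$ and trace at most $B^2NL$,
\[
\sum_{i=1}^N\log(1+J_i/\Lambda)=\log\det(I+G/\Lambda)
\le d\log(1+B^2NL/\Lambda).
\]
Each $J_i$ lies in $[0,B^2L]$, so concavity of the logarithm yields
\[
\sum_{i=1}^NJ_i\le dB^2L\,
\frac{\log(1+B^2NL/\Lambda)}{\log(1+B^2L/\Lambda)} .
\]
The fraction tends to one as $L\to\infty$, because $\Lambda=O(\log L)$.
Outside $\mathcal A$, \eqref{eq:noharm} gives
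$\|r_i\|^2\le B^2L/(1-2\eta)$. Letting $L\to\infty$ and then $\delta\to0$
proves \eqref{eq:longroad}.

Finally, let $\eta\to0$ and use Theorem~\ref{thm:lower}(a), in which $n=N$
for large $L$. The value for linear strategies follows from
Theorem~\ref{thm:lower}(c) and is attained by DT.
\end{proof}

In effect, $d$ vehicles pay for learning the road, however many follow. By
Theorem~\ref{thm:lower}(d), no linear relay with fewer than $d$ channels
achieves a limit that tends to zero with $N$.

\subsection{Attenuation for arbitrary lengths and perturbations}
The preceding proof fixes $N$ and needs the message to preserve the whole
span of the predecessors' perturbations. This is impossible when the rank
is only approximately low. We therefore measure progress on the message
itself. For a signal $M$ with values in $\R^m$ and Gram matrix $G$, define
\begin{equation}
F_\Lambda(M):=\Lambda\log\det(I+G/\Lambda),\qquad
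d_\Lambda(M):=\tr\big(G(\Lambda I+G)^{-1}\big).
\end{equation}
The function $F_\Lambda(M)$ is nondecreasing in $\Lambda$, and
$d_\Lambda(M)$ counts the channels that are effectively occupied. The next
lemma says that, while most channels are free, a vehicle raises
$F_\Lambda$ on average by almost as much as it fails to predict.

\begin{lem}[Growth of the message determinant]
\label{lem:det}
Let $M$ and $z$ be fixed, with $\|z\|^2\le\eta\Lambda$, and let $g$ be
uniform in the unit ball of $\R^m$. Then
\begin{equation}
\label{eq:drift}
\E F_\Lambda(M+gz)-F_\Lambda(M)
\ge\Big(1-\eta-\frac{d_\Lambda(M)+3}{m}\Big)J_\Lambda(z,M).
\end{equation}
\end{lem}

\begin{proof}
Let $K=\Lambda I+G$, $c=\int_0^LMz\,dl$, $x=K^{-1}c$, $J=J_\Lambda(z,M)$,
and $a=J/\Lambda$. By \eqref{eq:J}, $|x|^2\le a\le\eta$. Replacing $M$ by
$M+gz$ changes $K$ to
\[
K_g=K+\|z\|^2gg^T+gc^T+cg^T .
\]
Put $\alpha=g^TK^{-1}g$ and $\beta=g^Tx$. Sylvester's determinant identity
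and \eqref{eq:J} give
\[
D(g):=\frac{\det K_g}{\det K}
=\det\left(I_2+
\begin{bmatrix}\|z\|^2&1\\1&0\end{bmatrix}
\begin{bmatrix}\alpha&\beta\\\beta&c^TK^{-1}c\end{bmatrix}\right)
=(1+\beta)^2+\alpha J .
\]
Let $u=\alpha J-\beta^2$. Both $\alpha J$ and $\beta^2$ lie in $[0,a]$, so
$|u|\le a\le1/10$. Moreover,
\[
D(g)D(-g)=(1-\beta^2)^2+2\alpha J(1+\beta^2)+\alpha^2J^2\ge(1+u)^2 .
\]
The vectors $g$ and $-g$ have the same law, and $\log(1+u)\ge u-u^2$ for
$u\ge-1/2$. Hence
\[
\E\log D(g)\ge\E\log(1+u)\ge\E u-\eta a .
\]
Finally, $\E gg^T=I/(m+2)$ and $\Lambda\tr K^{-1}=m-d_\Lambda(M)$, so
\[
\E u=\frac{J\tr K^{-1}-|x|^2}{m+2}
\ge a\,\frac{m-d_\Lambda(M)-1}{m+2}
\ge a\Big(1-\frac{d_\Lambda(M)+3}{m}\Big).
\]
Multiplying by $\Lambda$ gives \eqref{eq:drift}.
\end{proof}

For $\varepsilon>0$, write
\begin{equation}
\kappa:=\log(1+1/\varepsilon),\qquad
\omega_n:=\frac{15\log(3+n)}{n}.
\end{equation}

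\begin{thm}[Attenuation in terms of the distance from rank $d$]
\label{thm:uniform}
Let Assumption~\ref{ass:causal} hold. For every $d\ge1$ with
$m\ge(d+3)/\eta$ and every $\varepsilon>0$, ALFP satisfies
\begin{equation}
\label{eq:uniform}
\ms{r}\le\sqrt{1+10\eta}\,\Big(\ms{w-z}+\sqrt{\mathcal B}\Big),
\end{equation}
where
\begin{equation}
\label{eq:B}
\mathcal B:=\Big(1+\frac{4d\kappa}{\eta m}\Big)\sigma_d(z)^2
+B^2\Big(\frac{d\kappa\,\omega_n}{\eta}+\varepsilon\Big).
\end{equation}
In particular, if $|w_i|\le B$ for all $i$, then $z=w$ and
$\ms{r}^2\le(1+10\eta)\mathcal B$.
\end{thm}

\begin{proof}
Fix a subspace $\mathcal U$ of dimension at most $d$, and let $z_i^\perp$
be the component of $z_i$ orthogonal to it. Define
\[
T=\E\sum_{i=1}^N\|z_i^\perp\|^2,\qquad
M_i^\perp=\sum_{j<i}g_jz_j^\perp,\qquad
X_i=\|M_i^\perp\|^2 .
\]
By Assumption~\ref{ass:causal}, $M_i$ and $M_i^\perp$ are Hilbert-space
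martingales in $i$. Orthogonality of their increments and Doob's maximal
inequality give
\begin{equation}
\label{eq:moments}
\E\|M_{N+1}\|^2\le B^2NL,\qquad
\E X_{N+1}\le T,\qquad
\E\max_{i\le N}X_i\le4T .
\end{equation}

The Gram matrix of $M_i$ is the sum of a positive semidefinite matrix of
rank at most $d$ and the Gram matrix of $M_i^\perp$. By Weyl's inequality,
its eigenvalues other than the $d$ largest sum to at most $X_i$. Use
$\log(1+t)\le t$ for these eigenvalues, and
$\log(1+t)\le\kappa+\varepsilon t$ for the $d$ largest. The latter
inequality follows from $1+t\le(1+1/\varepsilon)(1+\varepsilon t)$. For all
$\Lambda>0$ we obtain
\begin{equation}
\label{eq:spectral}
d_\Lambda(M_i)\le d+X_i/\Lambda,\qquad
F_\Lambda(M_i)\le X_i+d\kappa\Lambda+\varepsilon\|M_i\|^2 .
\end{equation}

The parameter $\Lambda$ does not appear in the controller, so we may let it
grow with the energy that the message holds outside $\mathcal U$. Set
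\[
\Lambda_0=\frac{B^2L}{\eta}+\lambda_N(L),\qquad
\Lambda_i=\Lambda_0+\frac1\eta\max_{j\le i}Q_j
+\frac1{\eta m}\max_{j\le i}X_j,\qquad
J_i=J_{\Lambda_i}(z_i,M_i).
\]
The quantities $\Lambda_i$, $M_i$, and $z_i$ are bounded and
$\mathcal F_{i-1}$-measurable, and $\|z_i\|^2\le\eta\Lambda_i$. By
\eqref{eq:spectral}, $d_{\Lambda_i}(M_i)+3\le d+3+\eta m\le2\eta m$.
Applying Lemma~\ref{lem:det} conditionally on $\mathcal F_{i-1}$, and then
using $\Lambda_i\ge\Lambda_{i-1}$, gives
\[
\E F_{\Lambda_i}(M_{i+1})\ge\E F_{\Lambda_{i-1}}(M_i)+(1-3\eta)\E J_i .
\]
Sum over $i$, starting from $M_1=0$. By \eqref{eq:moments} and
\eqref{eq:spectral},
\begin{equation}
\label{eq:sumJ}
(1-3\eta)\,\E\sum_{i=1}^NJ_i\le T+d\kappa\,\E\Lambda_N+\varepsilon B^2NL .
\end{equation}
Lemma~\ref{lem:projection}, \eqref{eq:radius}, and \eqref{eq:moments} give
\begin{equation}
\label{eq:ELambda}
\E\Lambda_N\le\frac{B^2}{\eta}\big(L+14\tau N\log(3+L/\tau)\big)
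+\frac{4T}{\eta m}
\le\frac{B^2NL\,\omega_n}{\eta}+\frac{4T}{\eta m},
\end{equation}
where the last step uses that $\log(3+t)/t$ is decreasing.

Since $\Lambda_i\ge\lambda_i(L)+Q_i/\eta$, inequality \eqref{eq:row} holds
with $J_i$ for every outcome. Minkowski's inequality then gives
\[
\sqrt{1-2\eta}\,\ms{r}\le\ms{w-z}
+\Big(\frac{1+\eta}{NL}\,\E\sum_{i=1}^NJ_i\Big)^{1/2}.
\]
Substitute \eqref{eq:sumJ} and \eqref{eq:ELambda}, and take the infimum
over $\mathcal U$. The result follows because
$(1+\eta)/\big((1-2\eta)(1-3\eta)\big)\le1+10\eta$ for $0<\eta\le1/10$.
\end{proof}

On $\mathcal R_d$, the choices $\eta=1/10$, $m=10(d+3)$, and
$\varepsilon=1/n$ give
\begin{equation}
\label{eq:rate}
\ms{r}^2\le C\,\frac{dB^2\log^2(3+n)}{n}
\end{equation}
with an absolute constant $C$. This matches Theorem~\ref{thm:lower}(a) up
to the squared logarithm. Since $NL/n=\max\{L,\tau N\}$, the total squared
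error of the platoon grows like $d(L+\tau N)$, up to that factor. Under any
linear strategy it grows like $NL$ in the worst case.

Low rank need not be assumed separately. It follows approximately from
regular dependence on the vehicle parameters, with no regularity along the
road.

\begin{cor}[The optimal floor]
\label{cor:floor}
Fix $q\ge1$, $K_\Phi\ge0$, and $0\le\sigma\le B$. Let $\mathcal W$ consist
of all deterministic families with $|w_i|\le B$ of the form
\[
w_i(l)=\Phi(p_i,l)+\nu_i(l),\qquad p_i\in[0,1]^q,\qquad\ms{\nu}\le\sigma,
\]
where $\Phi$ is measurable and $K_\Phi$-Lipschitz in its first argument.
Then
\[
\inf_{\text{admissible strategies}}\ \limsup_{n\to\infty}\
\sup_{w\in\mathcal W}\ms{r}^2=\sigma^2 .
\]
ALFP approaches this value with parameters independent of $N$ and $L$.
\end{cor}

\begin{proof}
Theorem~\ref{thm:lower}(b), with $\Phi=0$, gives the lower bound. For the
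upper bound, divide $[0,1]^q$ into $d=j^q$ equal cubes. The signals
$\Phi(p,\cdot)$ at their centers span a subspace which shows that
$\sigma_d(w)\le\sigma+K_\Phi\sqrt q/j$. If
$m\ge\max\{(d+3)/\eta,\,4d\kappa/\eta^2\}$, Theorem~\ref{thm:uniform}
bounds the limit superior by
\[
(1+10\eta)\big[(1+\eta)(\sigma+K_\Phi\sqrt q/j)^2+\varepsilon B^2\big].
\]
Choose $j$ large and $\eta,\varepsilon$ small.
\end{proof}

The degree of heterogeneity $K_\Phi$ does not appear in the optimal floor.
In contrast, Theorem~\ref{thm:lower}(c) gives every linear strategy a floor
of at least $\min\{K_\Phi/2,B\}^2$ on $\mathcal W$, even when $\sigma=0$.

\section{Error Attenuation under Uncertain Vehicle Dynamics}
\label{sec:uncertain}
With inexact feedback linearization, $w_i$ depends on the motion of vehicle
$i$. Errors then enter the message and affect every later vehicle.
Theorem~\ref{thm:uniform} allows this dependence, and its coefficient on
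$\sigma_d$ can be made close to one. This permits a small-gain argument
that does not deteriorate with $N$.

\subsection{State-dependent perturbations}

\begin{thm}[Attenuation under a small-gain condition]
\label{thm:feedback}
Let Assumption~\ref{ass:causal} hold. Suppose that
\begin{equation}
\label{eq:smallgain}
\|w_i-w_i^0\|\le\rho\,\|r_i\|,\qquad i=1,\ldots,N,
\end{equation}
where $w^0$ is deterministic, $|w_i^0|\le B$, and $\rho<1/\sqrt2$. Choose
$\eta$ so that $2\rho^2(1+\eta)(1+10\eta)<1$. There is a constant $C$,
depending only on $\rho$ and $\eta$, such that ALFP satisfies
\begin{equation}
\label{eq:feedback}
\ms{r}^2\le C\big[\sigma_d(w^0)^2+B^2(d\kappa\,\omega_n+\varepsilon)\big]
\end{equation}
whenever $d\ge1$, $0<\varepsilon\le1$, and $m\ge4d\kappa/\eta^2$.
\end{thm}

\begin{proof}
Put $S=\ms{r}$, $a=\ms{w-z}$, and $b=\ms{z-w^0}$. Inequalities
\eqref{eq:noharm} and \eqref{eq:smallgain} show that $S$ is finite. Since
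$|w_i^0|\le B$, we have $|w_i-w_i^0|=|w_i-z_i|+|z_i-w_i^0|$ at every
location. Hence $a^2+b^2\le\rho^2S^2$ and $a+b\le\sqrt2\rho S$. Also,
$\sigma_d(z)\le\sigma_d(w^0)+b$.

Because $\kappa\ge\log2$, the condition on $m$ implies $m\ge(d+3)/\eta$.
Theorem~\ref{thm:uniform} gives
\[
S\le\sqrt{(1+\eta)(1+10\eta)}\,
\Big(\sqrt2\rho S+\sigma_d(w^0)
+B\sqrt{d\kappa\,\omega_n/\eta+\varepsilon}\Big).
\]
The coefficient of $S$ on the right is less than one, and rearranging
proves \eqref{eq:feedback}.
\end{proof}

For example, an unknown input gain $\beta_i$ with $r_i=\beta_i(v_i+w_i^0)$
gives $w_i-w_i^0=(1-1/\beta_i)r_i$. The theorem covers gains in any compact
subinterval of $(2-\sqrt2,\,2+\sqrt2)$, in any order along the platoon. If
$w^0$ has rank at most $d$, the floor in \eqref{eq:feedback} decreases
exponentially in $m/d$. The rate \eqref{eq:rate} is recovered, with a
constant depending on $\rho$, using $O(d\log(1+n))$ channels.

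\subsection{Heterogeneous bicycle models}
We now consider the arc-length bicycle model of \cite{source} with road
bank, which is recalled in the Appendix. Vehicle $i$ has a true parameter
vector $p_i\in\R^6$, and its feedback-linearizing controller uses a nominal
vector $\hat p_i$. Together with the four initial states, a vehicle is
described by $q=16$ numbers. We assume the following.
\begin{enumerate}
\item[(i)] All vehicles use the same speed profile $v_x(l)$, which is
bounded above and away from zero. The longitudinal acceleration, path
curvature, and bank acceleration are bounded.
\item[(ii)] The vectors $p_i$ and $\hat p_i$ lie in a compact box of
positive values, with $|p_i-\hat p_i|\le\bar\Delta$. The initial states lie
in a compact set.
\item[(iii)] The unforced internal dynamics are exponentially stable,
uniformly over the box and the starting location.
\end{enumerate}

\begin{cor}[Attenuation for uncertain bicycle models]
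\label{cor:bicycle}
Under (i)--(iii), there are positive constants $\bar\Delta_0$, $B$, $\eta$,
and $C$, independent of $N$ and $L$, with the following property. If
$\bar\Delta\le\bar\Delta_0$, $0<\varepsilon\le1$, and $m\ge C\kappa^{q+1}$,
then ALFP gives
\begin{equation}
\ms{e}^2\le C\big(\varepsilon+\kappa^{q+1}\omega_n\big).
\end{equation}
\end{cor}

\begin{proof}
The Appendix shows that \eqref{eq:smallgain} holds with
$\rho=O(\bar\Delta)$ and a uniformly bounded $w^0$. It also shows that, for
each integer $j\ge1$, $\sigma_d(w^0)=O(2^{-j})$ for some $d=O(j^q)$. Choose
$\bar\Delta_0$ so that $\rho\le1/2$, and let $B$ bound $w^0$. Apply
Theorem~\ref{thm:feedback} with $j=\lceil\kappa\rceil$, for which
$4^{-j}\le\varepsilon$. By \eqref{eq:error}, the initial errors add
$O(1/L)$ to $\ms{e}^2$, and $1/L\le\omega_n/\tau$.
\end{proof}

The threshold $\bar\Delta_0$ does not depend on $\varepsilon$. For a fixed
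level of mismatch, the mean-square lateral error can thus be made
arbitrarily small for large $n$. The box in (ii), which sets the
heterogeneity, need not be small. Taking $\varepsilon=1/n$ gives a
mean-square error of $(\log n)^{O(1)}/n$ with $(\log n)^{O(1)}$ channels.

\section{Conclusion}
\label{sec:conclusion}
This paper examined whether differences between vehicles must limit
downstream lateral error attenuation. They do so for every linear learning
law. For bounded perturbations of rank $d$ on long roads, however, the
unavoidable residual is that of only $d$ vehicles, and ALFP approaches it
with $d$ signals per link while remaining robustly string stable. With more
channels, attenuation persists under approximate low rank and under
small-gain uncertainty in the vehicle dynamics.

Several questions remain. The bounds for general $N$ and $L$ differ by a
squared logarithm. For state-dependent perturbations and a fixed number of
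channels, we prove a floor that decreases with the number of channels, and
do not show that it is zero. Peak errors are bounded through
\eqref{eq:error}, but are not shown to decrease downstream. The behavior of
short platoons on short roads calls for numerical and experimental study.

\appendix[Perturbations Generated by the Bicycle Model]
We omit the vehicle index. Let $p=(m_0,I_z,a,b,C_f,C_r)$ collect the mass,
yaw inertia, axle distances, and cornering stiffnesses. Let $\tilde\theta$
be the heading error, $\delta_f$ the steering angle, and $a_b(l)$ the bank
acceleration. The model of \cite[Section~II]{source}, with the bank term
added as in its Section~VI, has the form
\begin{equation}
\label{eq:bicycle}
\ddot e=f_1+b_1\delta_f+a_b,\qquad
\ddot{\tilde\theta}=f_2+b_2\delta_f,
\end{equation}
where $b_1=C_f/m_0$ and $b_2=aC_f/I_z$. A dot denotes $v_x\,d/dl$, so
$\dot e=v_xe'$ and $\ddot e=v_x^2e''+\dot v_xe'$. The terms $f_1$ and $f_2$
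are linear in $\dot e$, in $\xi=(\tilde\theta,\dot{\tilde\theta})^T$, and
in the heading rate of the path. Their coefficients are polynomials in $p$,
$1/m_0$, $1/I_z$, $v_x$, $1/v_x$, and $\dot v_x$. No other property of them
is needed.

With hats denoting evaluation at $\hat p$, the steering law is
\[
\delta_f=\big(-\hat f_1+\dot v_xe'+v_x^2\mu\big)/\hat b_1,\qquad
\mu=-k_1e-k_2e'+v,
\]
and the perturbation is $w=e''-\mu$. Given $v$, the closed loop is a linear
differential equation with bounded coefficients. Its solution exists on
$[0,L]$, and Assumption~\ref{ass:causal} holds.

Put $\beta=b_1/\hat b_1$. Substituting the steering law into
\eqref{eq:bicycle} and using $\dot v_xe'+v_x^2\mu=\ddot e-v_x^2w$ gives
\[
\beta v_x^2w=f_1-\beta\hat f_1+(\beta-1)\ddot e+a_b .
\]
Eliminating $\delta_f$ from \eqref{eq:bicycle} gives
$\ddot{\tilde\theta}=f_2+(b_2/b_1)(\ddot e-f_1-a_b)$. These two relations
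can be written as
\begin{equation}
\label{eq:internal}
\xi'=A\xi+A_1\begin{bmatrix}e'\\e''\end{bmatrix}+A_0,\qquad
w=D\xi+D_1\begin{bmatrix}e'\\e''\end{bmatrix}+D_0 .
\end{equation}
The unforced internal dynamics in (iii) are $\xi'=A(p,l)\xi$. All
coefficients in \eqref{eq:internal} are rational in $(p,\hat p)$, with no
poles near the parameter box, and are bounded uniformly in $l$. The
coefficients $D$ and $D_1$ vanish when $p=\hat p$, so they are
$O(\bar\Delta)$.

Regard $r$ as the input of \eqref{eq:model} and \eqref{eq:internal}, and
let $w^0$ be the output for $r=0$ with the actual initial state. Then
$w-w^0$ is the zero-state response to $r$. The map from $r$ to $(e',e'')$
is stable and proper. By (iii), the map from $(e',e'')$ to $\xi$ has a
finite $\mathcal L_2$ gain. Hence \eqref{eq:smallgain} holds with
$\rho=O(\bar\Delta)$, uniformly in $L$.

By (i), $w_i^0(l)=\Phi(\pi_i,l)$ for a single function $\Phi$, where
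$\pi_i\in\R^q$ collects $p_i$, $\hat p_i$, and the initial state. The
$\pi_i$ lie in a compact set $\mathcal P$. By Gronwall's inequality,
uniform exponential stability persists under uniformly small complex
changes of $A$. Solutions of linear differential equations depend
holomorphically on holomorphic parameters. Therefore $\Phi(\cdot,l)$ is
holomorphic and bounded on a complex neighborhood of $\mathcal P$, with the
neighborhood and the bound independent of $l$. In particular, $w^0$ is
uniformly bounded.

Cover $\mathcal P$ by finitely many polydiscs with real centers whose
doubles lie in this neighborhood. On each one, truncate the Taylor series
of $\Phi(\cdot,l)$ to degree less than $j$ in each variable. By Cauchy's
estimates, the error is $O(2^{-j})$, uniformly in $l$. The retained
coefficients are $O(j^q)$ bounded real functions of $l$. Their span is a
subspace of dimension $d=O(j^q)$, which gives $\sigma_d(w^0)=O(2^{-j})$.

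\end{document}
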